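\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\dd}{{\textnormal d}}
\newcommand{\ii}{{\textnormal i}}
\newcommand{\CBF}{{\mathcal{CBF}}^{\,\flat}}
\newcommand{\eqd}{\stackrel{d}{=}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{On free convolution and subspaces of random codimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An identity of Kuznetsov writes the Laplace transform of a free regular measure as $\E(1-Y)_+$, with $Y$ in the Bondesson class. We show that an identity of this kind needs neither infinite divisibility nor a large $N$ limit. For every unitarily invariant positive semidefinite random matrix $A$ there is a uniformly distributed subspace of random codimension such that, for all Hermitian $H$, the matrix $e^{H-A}$ has the same mean as the exponential of the compression of $H$ to this subspace. In the limit, this embeds free convolution of arbitrary probability measures on $[0,\infty)$ into the addition, truncated at $1$, of independent random variables. The method also gives a Gaussian bound for the even trace moments and the trace exponential of sums of independent, bounded, traceless, unitarily invariant matrices. This bound is optimal in every even dimension.
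\end{abstract}

\section{Introduction}\label{section_Intro}

The subject of this paper is a link between free and classical convolution, and its origin in linear algebra. We begin with the known case. A probability measure $\mu$ is {\it free regular} if it is freely infinitely divisible and all its free convolution powers $\mu^{\boxplus t}$ live on $[0,\infty)$, see \cite{AHS}. If $\phi_\mu$ is the Voiculescu transform of such a measure, then $\phi_\mu(-z)$ is the Laplace exponent of a classical, possibly killed, subordinator $Y$ with marginals in the Bondesson class. Using Kendall's identity, Kuznetsov \cite[Theorem 2]{Kuznetsov} proved that
\begin{equation}\label{eqn_Kuznetsov}
\int_{[0,\infty)} e^{-wx}\mu^{\boxplus t}(\dd x)=\frac1w\int_0^w \PP(Y_{wt}\le y)\,\dd y=\E\Big(1-\frac{Y_{wt}}{w}\Big)_+, \qquad t,w>0.
\end{equation}
In particular, two free regular measures $\mu',\mu''$ with independent subordinators $Y',Y''$ satisfy
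$$
\int_{[0,\infty)} e^{-x}(\mu'\boxplus\mu'')(\dd x)=\E(1-Y_1'-Y_1'')_+.
$$

The expression on the right is familiar from another context. Two subspaces of $\CC^N$ in general position, of codimensions $Ny'$ and $Ny''$, meet in a subspace of dimension $N(1-y'-y'')_+$. So we ask: {\it is the Bondesson random variable in \eqref{eqn_Kuznetsov} the codimension of something?} If it is, the identity should have a version for matrices of fixed size, and infinite divisibility should play no role.

The answer is yes. Theorem \ref{theorem_matrix} attaches to every unitarily invariant positive semidefinite $N\times N$ random matrix $A$ a random integer $\xi_A\in\{0,\dots,N\}$ such that
$$
\E\, e^{H-A}=\E\big[Pe^{PHP}P\big] \quad \textnormal{for all Hermitian } H,
$$
where $P$ projects onto a uniformly distributed subspace of codimension $\xi_A$. When independent matrices are added, their codimensions are added and truncated at $N$. For $N=1$ this is the usual reading of a Laplace transform as a survival probability. For real symmetric matrices the statement is false. Letting $N\to\infty$, we obtain in Theorem \ref{theorem_free} an injective map $\mu\mapsto\xi_\mu$, from {\it all} probability measures on $[0,\infty)$ to distributions on $[0,1]$, such that
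$$
\int_{[0,\infty)} e^{-x}\mu(\dd x)=\E(1-\xi_\mu), \qquad \xi_{\mu'\boxplus\mu''}\eqd\min(1,\xi_{\mu'}+\xi_{\mu''}),
$$
with independent summands. We determine the range of this map. For free regular $\mu$ it gives $\min(1,Y_1)$, which recovers \eqref{eqn_Kuznetsov}.

The argument that produces $\xi_A$ also gives an inequality of Khintchine--Hoeffding type (Theorem \ref{theorem_Gauss}). Let $A_i$ be independent, unitarily invariant and traceless, with $\|A_i\|\le\sigma_i$, and put $\sigma^2=\sum\sigma_i^2$. Then the even trace moments and the mean trace exponential of $\sum A_i$ are at most those of a traceless GUE matrix of variance $\sigma^2$. This bounds $\|\sum A_i\|$ by $2\sigma$ with an error on the Tracy--Widom scale $\sigma N^{-2/3}$, for any number of summands.

Let us compare this with earlier work. The matrix Hoeffding inequality \cite{MJCFT} gives a bound of order $\sigma\sqrt{\ln N}$. The Gaussian comparison theorems of Brailovskaya and van Handel \cite{BvH} and Tropp \cite{Tropp2026} need no invariance and use the true variance, but their error terms are small compared with $\sigma$ only if $\max\sigma_i$ is small compared with $\sigma/\ln N$. Comparison of Haar and Gaussian matrices by Jensen's inequality \cite{Tropp2012} covers all convex functions but loses a constant factor. Strong asymptotic freeness \cite{CM} gives the exact limit of the norm as $N\to\infty$, for a fixed number of summands.

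The next three subsections collect the tools we need. The theorems are stated and proved in Section \ref{section_Results}, and Section \ref{section_Examples} contains three examples.

\subsection{Invariant matrices and their corners}\label{section_matrices}

We call a random complex Hermitian $N\times N$ matrix $A$ {\it invariant} if $UAU^*\eqd A$ for every unitary $U$. Conditionally on its eigenvalues, such a matrix is bounded and still invariant. For a deterministic Hermitian $H$ we write $\tilde H=UHU^*$, where $U$ is Haar distributed and independent of everything else.

Let $A_{[k]}$ be the upper left $k\times k$ corner of $A$. It is an invariant $k\times k$ matrix. We denote by $T_k^A$ its mean eigenvalue counting measure, so that the integral of a function $\varphi$ is
$$
T^A_k(\varphi)=\E\Tr\varphi(A_{[k]}),\qquad 1\le k\le N.
$$
We put $T_0^A=T^A_{-1}=0$ and introduce the signed measures
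$$
D^A_k=T^A_{k+1}-2T^A_k+T^A_{k-1},\qquad 0\le k\le N-1.
$$
Thus $D_0^A$ is the distribution of the entry $A_{11}$, and
\begin{equation}\label{T_from_D}
T^A_k=\sum_{j=0}^{k-1}(k-j)D^A_j .
\end{equation}

The following proposition is the algebraic part of our argument. It combines two standard ideas: the Harish-Chandra--Itzykson--Zuber transform is multiplicative on independent sums (see \cite{KZ,KR,LZ}), and trace moments can be computed from hook Schur functions (see \cite{HSS}). For the GUE, the generating function in the proof reduces to the Harer--Zagier formula \cite{HZ}. A truncated product of polynomials also appears in finite free convolution \cite{MSS}, which concerns mean characteristic polynomials.

\begin{proposition}\label{prop_product}
If $A$ and $B$ are independent invariant $N\times N$ matrices, then
\begin{equation}\label{eqn_product}
D_k^{A+B}=\sum_{j=0}^k D^A_j*D^B_{k-j},\qquad 0\le k\le N-1.
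\end{equation}
Consequently, for deterministic Hermitian $H$ the mean eigenvalue counting measure of $H+A$ is
\begin{equation}\label{eqn_H_plus_A}
\sum_{j=0}^{N-1}D^A_j*T^{\tilde H}_{N-j}.
\end{equation}
\end{proposition}

\begin{proof}
By conditioning we may assume that $A$ and $B$ are bounded, and then it is enough to compare moments. Let $s_\lambda$ be the Schur functions, $p_n$ the power sums, $\ell(\lambda)$ the number of rows of $\lambda$, and $(x)_\lambda=\prod_{(i,j)\in\lambda}(x+j-i)$. We use the following facts from \cite[Chapter I]{Macdonald}, in which $h(\lambda)$ is the product of the hook lengths:
$$
\frac{p_1^n}{n!}=\sum_{|\lambda|=n}\frac{s_\lambda}{h(\lambda)},\qquad s_\lambda(I_N)=\frac{(N)_\lambda}{h(\lambda)},\qquad p_n=\sum_{b=0}^{n-1}(-1)^bs_{(n-b,1^b)}.
$$
For $\ell(\lambda)\le N$, Schur's lemma gives $\int s_\lambda(UAU^*Z)\,\dd U=s_\lambda(A)s_\lambda(Z)/s_\lambda(I_N)$. Hence, for $Z=\diag(z_1,\dots,z_N)$,
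$$
C_n^A:=\E(\Tr AZ)^n=n!\sum_{|\lambda|=n,\ \ell(\lambda)\le N}m_\lambda\, s_\lambda(z_1,\dots,z_N),\qquad m_\lambda:=\frac{\E s_\lambda(A)}{(N)_\lambda}.
$$
Set $z_{k+1}=\dots=z_N=0$ and compare with the same formula for $A_{[k]}$. This gives $\E s_\lambda(A_{[k]})=(k)_\lambda m_\lambda$ for $\ell(\lambda)\le k$, and both sides vanish for $k<\ell(\lambda)\le N$. For the hook $\lambda=(n-b,1^b)$ we have
$$
(k)_\lambda=n!\binom{k+n-b-1}{n},\qquad \sum_{k\ge1}(k)_\lambda\, q^{k-1}=\frac{n!\,q^b}{(1-q)^{n+1}}.
$$
Therefore, for $n\ge1$, in the ring $\R[q]/(q^N)$,
\begin{equation}\label{eqn_generating}
\sum_{k=0}^{N-1}D^A_k(x^n)q^k=(1-q)^2\sum_{k=1}^NT^A_k(x^n)q^{k-1}
=\frac{n!}{(1-q)^{n-1}}\sum_{0\le b<\min(n,N)}(-q)^b\,m_{(n-b,1^b)}.
\end{equation}

Let $\theta$ be the algebra homomorphism on symmetric functions defined by $\theta(p_n)=1-q^n$. The Cauchy identity gives $\sum_\lambda\theta(s_\lambda)s_\lambda(y)=\prod_i(1-qy_i)/(1-y_i)$. Expanding the product by Pieri's rule, we find that $\theta(s_{(n-b,1^b)})=(1-q)(-q)^b$, and that $\theta(s_\lambda)=0$ for every other non-empty $\lambda$. In particular, $q^N$ divides $\theta(s_\lambda)$ when $\ell(\lambda)>N$. So $\theta$ induces a homomorphism from symmetric polynomials in $N$ variables to $\R[q]/(q^N)$, and \eqref{eqn_generating} reads
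$$
\sum_{k=0}^{N-1}D^A_k(x^n)q^k=(1-q)^{-n}\,\theta(C_n^A).
$$
This also holds for $n=0$, when both sides equal $1$. By independence, $C_n^{A+B}=\sum_r\binom nrC^A_rC^B_{n-r}$. Applying $(1-q)^{-n}\theta$ shows that the two sides of \eqref{eqn_product} have the same $n$-th moment.

Finally, the spectra of $H+A$ and $\tilde H+A$ have the same distribution, so \eqref{eqn_H_plus_A} follows from \eqref{T_from_D} and \eqref{eqn_product}.
\end{proof}

\subsection{Free convolution and its powers}\label{section_free}

For a probability measure $\mu$ on $\R$, let $F_\mu(z)$ be the reciprocal of $\int(z-x)^{-1}\mu(\dd x)$. On a truncated cone around the positive imaginary axis, $F_\mu$ has a right inverse $z+\phi_\mu(z)$ with $\phi_\mu(z)=o(z)$. The Voiculescu transform $\phi_\mu$ determines $\mu$, and $\phi_{\mu'\boxplus\mu''}=\phi_{\mu'}+\phi_{\mu''}$, see \cite{BV}. For every $\mu$ and every $t\ge1$ there is a probability measure $\mu^{\boxplus t}$ with Voiculescu transform $t\phi_\mu$, see \cite{BB,NS}.

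Let $A_N$ and $B_N$ be independent invariant $N\times N$ matrices whose empirical spectral distributions converge weakly in probability to $\mu$ and $\mu'$. Then, in the same sense:
\begin{itemize}
\item[(a)] the spectral distribution of $A_N+B_N$ converges to $\mu\boxplus\mu'$;
\item[(b)] if $k/N\to s\in(0,1]$, the spectral distribution of $(A_N)_{[k]}$ converges to the image of $\mu^{\boxplus 1/s}$ under $x\mapsto sx$.
\end{itemize}
For uniformly bounded deterministic spectra, these are the theorems of Voiculescu \cite{Voiculescu} and of Nica and Speicher \cite{NS}. The general case follows by conditioning on the spectra and truncating them. Indeed, changing $\epsilon N$ eigenvalues is a perturbation of rank at most $\epsilon N$, while $\boxplus$ and $\mu\mapsto\mu^{\boxplus t}$ are weakly continuous by the continuity theorem for $\phi_\mu$ in \cite{BV}. Note that by (b), if $\mu$ lives on $[0,\infty)$ then so does $\mu^{\boxplus t}$ for $t\ge 1$.

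\subsection{Complete Bernstein functions and the Bondesson class}\label{section_CBF}

As in \cite{Kuznetsov}, we write $\CBF$ for the class of complete Bernstein functions without drift,
$$
g(z)=a+\int_{(0,\infty)}\frac{z}{z+r}\,\kappa(\dd r),\qquad a\ge0,\quad \int_{(0,\infty)}\frac{\kappa(\dd r)}{1+r}<\infty ,
$$
where $\kappa$ is a positive measure. Such a function has $\re g(z)\ge0$ for $\re z\ge0$, $z\neq 0$. Also, $g(z)/z$ and $g'(z)$ tend to zero as $z\to\infty$ in any sector $|\arg z|\le\pi-\epsilon$. Non-zero complete Bernstein functions are exactly the reciprocals of non-zero Stieltjes functions \cite[Theorem 7.3]{SSV}. Hence the formula
\begin{equation}\label{def_g_mu}
\int_{[0,\infty)}\frac{\mu(\dd x)}{z+x}=\frac1{z+g_\mu(z)}
\end{equation}
defines a bijection $\mu\mapsto g_\mu$ between probability measures on $[0,\infty)$ and $\CBF$. Solving for $g_\mu$ shows that $g_\mu(+\infty)\in[0,\infty]$ is the mean of $\mu$.

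We will need the following form of Laplace inversion. Let $\Sigma_R=\{z:|z|\ge R,\ |\arg z|\le3\pi/4\}$, with boundary oriented upwards. Suppose that $f$ is analytic on $\Sigma_R$, that $f'(z)\to0$ as $z\to\infty$ there, and that $\re f(z)\ge0$ for $\re z\ge R$. Since $f(z)=o(z)$, the function
\begin{equation}\label{def_L}
L_f(s)=\frac1{2\pi\ii}\int_{\partial\Sigma_R}e^{sz-f(z)}\frac{\dd z}{z^2}
\end{equation}
is analytic for $|\arg s|<\pi/4$, and it does not change if $R$ is increased. For $s>0$ the contour can be replaced by the line $\re z=R$, because $\re(sz-f(z))\le sR$ on all sufficiently distant horizontal segments joining the two contours. Fubini's theorem and Cauchy's formula then give
\begin{equation}\label{Laplace_L}
\int_0^\infty e^{-zs}L_f(s)\,\dd s=z^{-2}e^{-f(z)},\qquad z>R.
\end{equation}

The Bondesson convolution semigroup of $g\in\CBF$ consists of the sub-probability measures $\nu^{*t}$ with Laplace transforms $e^{-tg}$, see \cite[Chapter 9]{SSV}. By \eqref{Laplace_L},
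\begin{equation}\label{L_Bondesson}
L_{tg}(s)=\int_{[0,\infty)}(s-y)_+\,\nu^{*t}(\dd y),\qquad s>0.
\end{equation}
Differentiating twice, we see that the restriction of $\nu^{*t}$ to $(0,\infty)$ has the smooth density
\begin{equation}\label{def_rho}
\rho_t(g;y)=\frac1{2\pi\ii}\int_{\partial\Sigma_R}e^{yu-tg(u)}\,\dd u .
\end{equation}

\section{Results}\label{section_Results}

Our first theorem answers the question from the introduction for matrices of a fixed size. It requires no moment assumptions.

\begin{theorem}\label{theorem_matrix}
Let $A$ be a positive semidefinite invariant $N\times N$ matrix. There is a random variable $\xi_A$ with values in $\{0,1,\dots,N\}$, unique in distribution, such that
\begin{equation}\label{def_xi_A}
\E\Tr e^{-A_{[k]}}=\E(k-\xi_A)_+,\qquad 1\le k\le N.
\end{equation}
It has the following properties.
\begin{itemize}
\item[(i)] Let $P$ be the orthogonal projection onto a subspace of $\CC^N$ which, given $\xi_A$, is uniformly distributed among the subspaces of codimension $\xi_A$. Then for every Hermitian $H$
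\begin{equation}\label{eqn_main}
\E\, e^{H-A}=\E\big[Pe^{PHP}P\big].
\end{equation}
\item[(ii)] Let $A_1,\dots,A_n$ be independent positive semidefinite invariant matrices, and take $\xi_{A_1},\dots,\xi_{A_n}$ independent. Then $\xi_{A_1+\dots+A_n}\eqd\min(N,\xi_{A_1}+\dots+\xi_{A_n})$. In particular,
\begin{equation}\label{eqn_main_sum}
\E\Tr e^{-(A_1+\dots+A_n)}=\E(N-\xi_{A_1}-\dots-\xi_{A_n})_+.
\end{equation}
\end{itemize}
\end{theorem}

By \eqref{T_from_D}, the only candidate for $\PP(\xi_A=k)$, $k<N$, is $D_k^A(e^{-x})$. The issue is whether these numbers are non-negative. The next result settles this, and shows that $k\mapsto\E\Tr\varphi(A_{[k]})$ is convex whenever $\varphi$ is. For positive definite matrices and operator monotone $\varphi'$, this convexity follows from a deterministic inequality of Audenaert, Hiai and Petz \cite{AHP}, but that class of functions does not contain $e^{-x}$.

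\begin{proposition}\label{prop_convexity}
Let $A$ be a bounded invariant $N\times N$ matrix, let $1\le k\le N-1$, and let $b\in\CC^k$ be the column vector with entries $A_{1,k+1},\dots,A_{k,k+1}$. Then for every $\varphi\in C^2(\R)$
\begin{equation}\label{eqn_convexity}
D^A_k(\varphi)=\frac1k\,\E\big[b^*\varphi''(A_{[k]})\,b\big].
\end{equation}
\end{proposition}

\begin{proof}
Only $A_{[k+1]}$ is involved, so we may assume that $N=k+1$. We first take $\varphi(x)=\ln(z-x)$, where $z$ is real and exceeds the bound on $\|A\|$. The matrix $Q=(z-A)^{-1}$ is positive definite and invariant. Let $Q'$ be its lower right $2\times2$ block. Jacobi's formula for the minors of an inverse gives
$$
\det(z-A_{[k]})=Q_{NN}\det(z-A),\qquad \det(z-A_{[k-1]})=\det Q'\,\det(z-A),
$$
where an empty determinant equals $1$. Hence $D_k^A(\varphi)=\E[\ln\det Q'-2\ln Q_{NN}]$.

The matrix $Q'$ is an invariant $2\times2$ matrix. Given its eigenvalues $\alpha\le\beta$, the entry $y=Q_{NN}$ is uniform on $[\alpha,\beta]$, and $|Q_{kN}|^2=(y-\alpha)(\beta-y)$. For $\alpha<\beta$, two integrations by parts give
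$$
\ln\alpha+\ln\beta-\frac2{\beta-\alpha}\int_\alpha^\beta\ln y\,\dd y=-\frac1{\beta-\alpha}\int_\alpha^\beta\frac{(y-\alpha)(\beta-y)}{y^2}\,\dd y .
$$
The case $\alpha=\beta$ contributes zero. Using also invariance under permutations of the first $k$ coordinates, we obtain
$$
D_k^A(\varphi)=-\E\,\frac{|Q_{kN}|^2}{Q_{NN}^2}=-\frac1k\,\E\sum_{j=1}^k\frac{|Q_{jN}|^2}{Q_{NN}^2}.
$$
The last column of the equation $(z-A)Q=I$ shows that the vector $(Q_{jN}/Q_{NN})_{j\le k}$ equals $(z-A_{[k]})^{-1}b$. Since $\varphi''(x)=-(z-x)^{-2}$, this proves \eqref{eqn_convexity} for our $\varphi$.

Both sides of \eqref{eqn_convexity} vanish on constants. Expanding in powers of $1/z$ gives the identity for all polynomials, and polynomials are dense in $C^2$ of a compact interval.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem_matrix}]
Put $\pi_k=D_k^A(e^{-x})$ for $0\le k<N$. Clearly $\pi_0=\E e^{-A_{11}}>0$. Proposition \ref{prop_convexity}, applied conditionally on the eigenvalues of $A$, gives $\pi_k\ge0$ for $k\ge1$. The eigenvalues of $A_{[N-1]}$ interlace those of $A$, so that
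$$
\pi_0+\dots+\pi_{N-1}=\E\big[\Tr e^{-A}-\Tr e^{-A_{[N-1]}}\big]\le\E\,e^{-\lambda_{\min}(A)}\le1.
$$
We define $\xi_A$ by $\PP(\xi_A=k)=\pi_k$ for $k<N$, and put the remaining mass at $N$. By \eqref{T_from_D}, this is the unique distribution that satisfies \eqref{def_xi_A}.

Integrating $e^{-x}$ against \eqref{eqn_product} gives $\PP(\xi_{A_1+A_2}=k)=\PP(\xi_{A_1}+\xi_{A_2}=k)$ for all $k<N$. Part (ii) follows by induction.

For (i), we apply \eqref{eqn_H_plus_A} with $-H$ in place of $H$ and integrate $e^{-x}$:
\begin{equation}\label{eqn_trace_version}
\E\Tr e^{H-A}=\sum_{j=0}^{N-1}\pi_j\,\E\Tr e^{\tilde H_{[N-j]}}=\E\big[\Tr e^{PHP}-\xi_A\big].
\end{equation}
The second equality holds because $\tilde H_{[N-j]}$ represents the compression of $H$ to a uniform subspace of codimension $j$. The distribution of $P$ does not depend on $H$, so we can differentiate \eqref{eqn_trace_version} in $H$ in any Hermitian direction $M$. The derivatives are bounded, locally uniformly in $H$, and we get $\E\Tr[Me^{H-A}]=\E\Tr[MPe^{PHP}P]$. This is \eqref{eqn_main}.
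\end{proof}

\begin{remark}
Positivity turns \eqref{eqn_trace_version} into inequalities. Let $h$ be the piecewise linear interpolation of $k\mapsto T_k^{\tilde H}(e^x)$ on $[0,N]$. It is convex by Proposition \ref{prop_convexity}, and $h(0)=0$. Since $\E\Tr e^{H-A}=\E h(N-\xi_A)$, we obtain
$$
h\big(\E\Tr e^{-A}\big)\le\E\Tr e^{H-A}\le\frac1N\Tr e^H\ \E\Tr e^{-A}.
$$
The upper bound is the averaged Golden--Thompson inequality, and the lower bound is a reverse form of it.
\end{remark}

The same projections also replace an invariant contraction inside a Schatten norm.

\begin{corollary}\label{corollary_products}
Let $p>0$ and let $C$ be an invariant matrix with eigenvalues in $(0,1]$. Let $P$ be the projection that Theorem \ref{theorem_matrix} attaches to $A=\gamma(C^{-1}-I)$, where $\gamma$ is an independent standard gamma variable of shape $p$. Then for every $N\times N$ matrix $M$
$$
\E\Tr\big[(MCM^*)^p\big]=\E\Tr\big[(MPM^*)^p\big].
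$$
\end{corollary}

\begin{proof}
Put $H=M^*M$, and let $n(t)$ be the number of eigenvalues of $C^{1/2}HC^{1/2}$ in $[1/t,\infty)$. Then $\Tr[(MCM^*)^p]=\int_0^\infty pt^{-p-1}n(t)\,\dd t$. By Sylvester's law of inertia, $n(t)$ is the number of non-positive eigenvalues of $C^{-1}-tH$. So \eqref{eqn_H_plus_A} gives
$$
\E n(t)=\sum_{j=0}^{N-1}\iint{\mathbf 1}_{\{x\le ty\}}\,D_j^{C^{-1}}(\dd x)\,T^{\tilde H}_{N-j}(\dd y),
$$
where $x\ge1$ and $0\le y\le\|H\|$. Integration against $pt^{-p-1}\dd t$ yields $\sum_jD_j^{C^{-1}}(x^{-p})\,T_{N-j}^{\tilde H}(y^p)$. Since $x^{-p}=\E e^{-\gamma(x-1)}$, the first factor is $\PP(\xi_A=j)$. The second is the mean of $\Tr[(MPM^*)^p]$ given $\xi_A=j$.
\end{proof}

We now pass to the limit $N\to\infty$.

\begin{theorem}\label{theorem_free}
For every probability measure $\mu$ on $[0,\infty)$ there is a random variable $\xi_\mu$ with values in $[0,1]$, unique in distribution, such that
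\begin{equation}\label{def_xi_mu}
s\int_{[0,\infty)}e^{-sx}\mu^{\boxplus1/s}(\dd x)=\E(s-\xi_\mu)_+,\qquad 0<s\le1.
\end{equation}
It has the following properties.
\begin{itemize}
\item[(i)] If $A_N$ are positive semidefinite invariant matrices whose spectral distributions converge weakly in probability to $\mu$, then $\xi_{A_N}/N\to\xi_\mu$ in distribution.
\item[(ii)] $\xi_{\mu'\boxplus\mu''}\eqd\min(1,\xi_{\mu'}+\xi_{\mu''})$, where the summands are independent.
\item[(iii)] The distribution of $\xi_\mu$ determines $\mu$.
\item[(iv)] If $\mu$ is free regular and $Y$ is the subordinator with Laplace exponent $\phi_\mu(-z)$, sent to $+\infty$ when killed, then $\xi_\mu\eqd\min(1,Y_1)$.
\item[(v)] With $g=g_\mu$ as in \eqref{def_g_mu} and $\rho$ as in \eqref{def_rho},
\begin{equation}\label{eqn_range}
\PP(\xi_\mu\in\dd y)=e^{-g(+\infty)}\delta_0(\dd y)+\frac{\rho_{1-y}(g;y)}{1-y}\,\dd y\qquad\textnormal{on }[0,1).
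\end{equation}
Thus the possible distributions of $\xi_\mu$ are exactly those given by \eqref{eqn_range} with $g\in\CBF$.
\end{itemize}
\end{theorem}

\begin{proof}
Denote the left side of \eqref{def_xi_mu} by $h(s)$. Let $A_N$ be as in (i); such a sequence exists for every $\mu$. If $k/N\to s$, then \eqref{def_xi_A} and fact (b) of Section \ref{section_free} give
$$
\E\Big(\frac kN-\frac{\xi_{A_N}}N\Big)_+=\frac1N\,\E\Tr e^{-(A_N)_{[k]}}\longrightarrow h(s).
$$
So every limit point of the distributions of $\xi_{A_N}/N$ satisfies \eqref{def_xi_mu}. A distribution on $[0,1]$ is determined by its integrals of $(s-y)_+$, $0<s\le1$. This proves existence, uniqueness and (i). Part (ii) follows from (i), fact (a) and Theorem \ref{theorem_matrix}(ii).

For the remaining parts we write $h$ as a contour integral. Let $g=g_\mu$ and let $R$ be large. By Rouch\'e's theorem, for each $z\in\Sigma_R$ the equation $u+g(u)=z$ has exactly one solution with $|u-z|<|z|/2$. Put
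$$
f(z)=z-u=g(u).
$$
This function is analytic on $\Sigma_R$, and $f'(z)=g'(u)/(1+g'(u))\to0$ as $z\to\infty$. If $\re z\ge R$ then $\re f(z)\ge0$: use $f=g(u)$ when $\re u\ge0$, and $f=z-u$ when $\re u<0$. So the function $L_f$ of \eqref{def_L} is defined and satisfies \eqref{Laplace_L}. Since $u+g(u)=-F_\mu(-u)$, we have $f(z)=\phi_\mu(-z)$ on a truncated cone around the negative imaginary axis.

Fix $s\in(0,1]$ and put $\zeta(z)=z-f(z)/s$. After increasing $R$, we have $|\zeta(z)-z|<|z|/2$ on $\Sigma_R$, so $\zeta$ maps $\Sigma_R$ into $\CC\setminus(-\infty,0]$. The definition of $\mu^{\boxplus1/s}$ gives
$$
\int_{[0,\infty)}\frac{\mu^{\boxplus1/s}(\dd x)}{\zeta(z)+x}=\frac1z
$$
on a truncated cone, and hence on $\Sigma_R$ by analytic continuation. The curve $\zeta(\partial\Sigma_R)$ goes around $(-\infty,0]$ and has asymptotic directions $\pm3\pi/4$. Along it, $\frac1{2\pi\ii}\int e^{s\zeta}(\zeta+x)^{-1}\dd\zeta=e^{-sx}$ for all $x\ge0$. Fubini's theorem and integration by parts now give
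\begin{equation}\label{h_equals_L}
h(s)=\frac1{2\pi\ii}\int_{\partial\Sigma_R}\frac{s\,\zeta'(z)\,e^{s\zeta(z)}}{z}\,\dd z=\frac1{2\pi\ii}\int_{\partial\Sigma_R}e^{sz-f(z)}\frac{\dd z}{z^2}=L_f(s).
\end{equation}

The distribution of $\xi_\mu$ therefore determines $L_f$ on $(0,1]$, and on $(0,\infty)$ by analyticity. By \eqref{Laplace_L} it determines $f(z)$ for large real $z$, hence $\phi_\mu$, and hence $\mu$. This proves (iii). If $\mu$ is free regular, then $f$ extends to a function in $\CBF$ by \cite[Proposition 1]{Kuznetsov}. In this case \eqref{L_Bondesson} gives $h(s)=\E(s-Y_1)_+$, which is (iv).

By \eqref{h_equals_L}, $\xi_\mu$ has the density $h''$ on $(0,1)$. We substitute $z=u+g(u)$ and move the resulting contour back to $\partial\Sigma_R$, which the exponential decay of the integrand allows. This gives
$$
h''(s)=\frac1{2\pi\ii}\int_{\partial\Sigma_R}e^{sz-f(z)}\dd z=\frac1{2\pi\ii}\int_{\partial\Sigma_R}e^{su-(1-s)g(u)}\big(1+g'(u)\big)\dd u .
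$$
The function $(s-(1-s)g'(u))e^{su-(1-s)g(u)}$ is a derivative and integrates to zero. So $g'(u)$ may be replaced by $s/(1-s)$ in the last integral, and \eqref{def_rho} gives $h''(s)=\rho_{1-s}(g;s)/(1-s)$.

It remains to compute $\PP(\xi_\mu=0)=\lim_{s\to0}h(s)/s$. We have $h(s)/s=\int e^{-x}\mu_s(\dd x)$, where $\mu_s$ is the image of $\mu^{\boxplus1/s}$ under $x\mapsto sx$. In terms of $u$, the formula for the Stieltjes transform used above reads
$$
\int_{[0,\infty)}\frac{\mu_s(\dd x)}{y+x}=\frac1{y+g(u)},\qquad y=su-(1-s)g(u).
$$
As a function of $u>0$, $y$ is convex, non-positive at $0+$ and tends to $+\infty$. By analytic continuation, the formula holds on the whole half-line where $y>0$. Now fix $y>0$ and let $s\to0$. Then $u\ge y/s\to\infty$, so $\mu_s$ converges weakly on $[0,\infty]$ to the point mass at $g(+\infty)$. This proves \eqref{eqn_range}. The last claim in (v) holds because $\mu\mapsto g_\mu$ is onto $\CBF$.
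\end{proof}

\begin{remark}
To recover \eqref{eqn_Kuznetsov}, apply (iv) to the image of $\mu^{\boxplus t}$ under $x\mapsto wx$ and put $s=1$ in \eqref{def_xi_mu}. For free regular $\mu$, the agreement of (iv) and (v) is Kendall's identity \cite{Kendall} for the first passage subordinator with exponent $z+g_\mu(z)$, which is the key step in \cite{Kuznetsov}. For general $\mu$ the process $Y$ need not exist, and \eqref{eqn_range} can be viewed as Kendall's identity read backwards.
\end{remark}

We turn to the comparison with Gaussian matrices. Let $N\ge2$ and let $W$ be an $N\times N$ GUE matrix with $\E|W_{ij}|^2=1/N$. We define
$$
G=(1-N^{-2})^{-1/2}\Big(W-\frac{\Tr W}N\,I\Big),
$$
so that $\Tr G=0$ and $\E G^2=I$.

\begin{theorem}\label{theorem_Gauss}
Let $A_1,\dots,A_n$ be independent invariant $N\times N$ matrices, $N\ge2$. Assume that $\Tr A_i=0$ and $\|A_i\|\le\sigma_i$ almost surely, for some constants $\sigma_i>0$, and put $\sigma=(\sigma_1^2+\dots+\sigma_n^2)^{1/2}$. Let $\varphi(x)=x^{2m}$ with $m\in{\mathbb N}$, or $\varphi(x)=e^{wx}$ with $w\in\R$. Then for every Hermitian $H$
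\begin{equation}\label{eqn_Gauss}
\E\Tr\varphi(H+A_1+\dots+A_n)\le\E\Tr\varphi(H+\sigma G).
\end{equation}
If $N$ is even, then for all such $H$ and $\varphi$ the right side is the supremum of the left side over all $n$ and all such families with the given $\sigma$.
\end{theorem}

\begin{proof}
Let $N'$ be the even number in $\{N,N+1\}$. Let $J$ be the invariant $N'\times N'$ matrix with eigenvalues $1$ and $-1$, each of multiplicity $N'/2$, and put $K=J_{[N]}$.

We first check that for every convex function $\Phi$ on Hermitian matrices, and every invariant traceless $A$ with $\|A\|\le1$,
\begin{equation}\label{eqn_extreme}
\E\Phi(A)\le\E\Phi(K).
\end{equation}
The function $a\mapsto\int\Phi(U\diag(a)U^*)\,\dd U$ is convex and symmetric on $\R^N$. On the polytope $\{a\in[-1,1]^N:\sum a_i=0\}$ it is maximal at a vertex. Each vertex has $\lfloor N/2\rfloor$ entries equal to $1$, as many equal to $-1$, and one zero entry if $N$ is odd. For even $N$ this proves \eqref{eqn_extreme}. For odd $N$, interlacing shows that the spectrum of $K$ is such a vertex with the zero replaced by $\Tr K$. Since $\E\Tr K=0$, Jensen's inequality gives \eqref{eqn_extreme}.

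The main step is the inequality
\begin{equation}\label{eqn_D_comparison}
D_k^K(x^{2m})\le D_k^G(x^{2m}),\qquad 0\le k\le N-1,\quad m\ge0.
\end{equation}
For $m=0$ it is an equality. Consider next $k=0$. The entry $G_{11}$ is normal with variance $1/(N+1)$, while $(1+J_{11})/2$ has the beta distribution with both parameters $N'/2$. Hence
$$
D_0^K(x^{2m})=\frac{(2m-1)!!}{(N'+1)(N'+3)\cdots(N'+2m-1)}\le\frac{(2m-1)!!}{(N+1)^m}=D^G_0(x^{2m}).
$$
Now let $k,m\ge1$. The entries $G_{j,k+1}$, $j\le k$, are centered, independent of each other and of $G_{[k]}$, and have variance $v=N/(N^2-1)$. Proposition \ref{prop_convexity}, applied conditionally on the eigenvalues and then averaged, gives
\begin{equation}\label{recursion_G}
D_k^G(x^{2m})=\frac{2m(2m-1)\,v}{k}\;T^G_k(x^{2m-2}).
\end{equation}
For $l>k$ let $b_l$ consist of the first $k$ entries of the $l$-th column of $J$. The pairs $(J_{[k]},b_l)$ all have the same distribution, and $J^2=I$ gives $\sum_{l>k}b_lb_l^*=I-J_{[k]}^2$. So Proposition \ref{prop_convexity} yields
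$$
D_k^K(x^{2m})=\frac{2m(2m-1)}{k(N'-k)}\;T^K_k\big(x^{2m-2}(1-x^2)\big).
$$
As functions of $x^2$, the factor $x^{2m-2}$ is non-decreasing and the factor $1-x^2$ is decreasing. Chebyshev's correlation inequality for the probability measure $T_k^K/k$ gives
$$
T^K_k\big(x^{2m-2}(1-x^2)\big)\le T_k^K(x^{2m-2})\,\frac{T_k^K(1-x^2)}{k}=T_k^K(x^{2m-2})\,(N'-k)\,\E|J_{12}|^2.
$$
From $J^2=I$ and $\E J_{11}^2=1/(N'+1)$ we find $\E|J_{12}|^2=N'/(N'^2-1)\le v$. Therefore
\begin{equation}\label{recursion_K}
D_k^K(x^{2m})\le\frac{2m(2m-1)\,v}{k}\;T^K_k(x^{2m-2}).
\end{equation}
If \eqref{eqn_D_comparison} holds for $m-1$ and all $k$, then $T^K_k(x^{2m-2})\le T^G_k(x^{2m-2})$ by \eqref{T_from_D}. Comparing \eqref{recursion_G} with \eqref{recursion_K} gives \eqref{eqn_D_comparison} for $m$, and the induction is complete.

The distributions of $K$ and $G$ are symmetric, so the odd moments of $D_k^K$ and $D_k^G$ vanish. For $X\in\{K,G\}$ and $c>0$, formula \eqref{eqn_H_plus_A} thus gives
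\begin{align*}
\E\Tr(H+cX)^{2m}&=\sum_{j=0}^{N-1}\sum_{r=0}^m\binom{2m}{2r}c^{2r}D^X_j(x^{2r})\,T^{\tilde H}_{N-j}(x^{2m-2r}),\\
\E\Tr e^{w(H+cX)}&=\sum_{j=0}^{N-1}\sum_{r\ge0}\frac{(cw)^{2r}}{(2r)!}D^X_j(x^{2r})\,T^{\tilde H}_{N-j}(e^{wx}).
\end{align*}
In both formulas each $D_j^X(x^{2r})$ has a non-negative coefficient. Moreover, $\Tr\varphi(\cdot)$ is convex because $\varphi$ is. So \eqref{eqn_extreme} and \eqref{eqn_D_comparison} show that, for every $H$,
$$
\E\Tr\varphi(H+A_i)\le\E\Tr\varphi(H+\sigma_iK)\le\E\Tr\varphi(H+\sigma_iG).
$$
We use this to replace the $A_i$ one at a time by $\sigma_iG_i$, where the $G_i$ are independent copies of $G$, conditioning each time on the other summands. Since $\sum\sigma_iG_i\eqd\sigma G$, we obtain \eqref{eqn_Gauss}.

Finally, let $N$ be even and take $A_i=\sigma n^{-1/2}J_i$, with independent copies $J_i$ of $J$. Unitary conjugation acts irreducibly on traceless Hermitian matrices, and $\E J^2=\E G^2$, so $J$ and $G$ have the same covariance. By the central limit theorem, $\sum A_i\to\sigma G$ in distribution as $n\to\infty$. By Hoeffding's scalar inequality, the entries of $\sum A_i$ are sub-Gaussian uniformly in $n$. Hence the left side of \eqref{eqn_Gauss} converges to the right side.
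\end{proof}

\begin{remark}
For $N=2$ the matrix $J$ can be identified with a uniform point on the unit sphere of $\R^3$, and the moment inequality with $H=0$ is contained in the results of K\"onig and Kwapie\'n \cite{KK}. For odd $N$ we do not claim optimality, but the second moment shows that $\sigma$ cannot be replaced by a number smaller than $\sigma\sqrt{1-1/N}$. Inequality \eqref{eqn_Gauss} does not extend to all convex $\varphi$, since $\Tr|J|=N>\E\Tr|G|$ for even $N$. We do not know whether it holds for $\varphi(x)=|x|^p$ with every real $p\ge2$.
\end{remark}

The following tail bound has the scale $N^{-2/3}$ and the constant $4/3$ of the right tail of the Tracy--Widom law for the GUE.

\begin{corollary}\label{corollary_tail}
Under the assumptions of Theorem \ref{theorem_Gauss}, for $1\le s\le N^{2/3}$,
$$
\PP\bigg(\|A_1+\dots+A_n\|\ge\frac{2\sigma}{\sqrt{1-N^{-2}}}\exp\Big(\frac{s}{2N^{2/3}}\Big)\bigg)\le\exp\Big(-\frac43s^{3/2}\Big).
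$$
\end{corollary}

\begin{proof}
This is the usual moment argument for the GUE. The Harer--Zagier recursion (\cite{HZ}, \cite[Lemma 3.3.1]{AGZ}) states that
$$
\E\Tr W^{2m}=\frac{N\beta_m}{m+1}\binom{2m}m,\qquad \beta_0=\beta_1=1,\quad \beta_{m+1}=\beta_m+\frac{m(m+1)}{4N^2}\beta_{m-1}.
$$
It follows that $\beta_m\le\exp(m^3/(12N^2))$. The traceless part of $W$ is independent of $\Tr W$, so by Jensen's inequality its even trace moments are at most those of $W$. By Markov's inequality, Theorem \ref{theorem_Gauss} and the bound $\binom{2m}m\le4^m/\sqrt{\pi m}$, the probability in question is at most
$$
\frac{N}{\sqrt\pi\,m^{3/2}}\exp\Big(\frac{m^3}{12N^2}-\frac{ms}{N^{2/3}}\Big).
$$
The exponent is minimal at $m_*=2s^{1/2}N^{2/3}\le2N$, where it equals $-\frac43s^{3/2}$. Taking $m=\lceil m_*\rceil$ increases it by at most $(3m_*+1)/(12N^2)\le13/48$. The prefactor is then at most $(8\pi)^{-1/2}<e^{-13/48}$.
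\end{proof}

\section{Examples}\label{section_Examples}

We compute the random codimension in two cases, and then show that complex entries are essential.

\subsection*{Example 1}

Let $A=\theta XX^*$, where $\theta>0$ and $X$ is a standard complex Gaussian vector in $\CC^N$. The only non-zero eigenvalue of $A_{[k]}$ is $\theta$ times a gamma variable of shape $k$, so $\E\Tr e^{-A_{[k]}}=k-1+(1+\theta)^{-k}$. Taking second differences, we find that $\xi_A\eqd\min(N,\eta_\theta)$, where
$$
\PP(\eta_\theta=0)=\frac1{1+\theta},\qquad \PP(\eta_\theta=k)=\frac{\theta^2}{(1+\theta)^{k+1}},\quad k\ge1.
$$
For a Wishart matrix with arbitrary positive weights, \eqref{eqn_main_sum} now gives
$$
\E\Tr\exp\Big(-\sum_{i=1}^n\theta_iX_iX_i^*\Big)=\E\Big(N-\sum_{i=1}^n\eta_{\theta_i}\Big)_+ ,
$$
with independent terms on each side. Take $\theta_i=1/N$ and let $n/N\to t$. The number of non-zero $\eta_{\theta_i}$ becomes Poisson with mean $t$, and each of them, divided by $N$, becomes a standard exponential variable. This explains why the Marchenko--Pastur law is paired in \cite[Example 3]{Kuznetsov} with a compound Poisson process with exponential jumps.

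\subsection*{Example 2}

Let $\alpha,\beta>0$ and $\mu=(\beta\delta_0+\alpha\delta_{\alpha+\beta})/(\alpha+\beta)$. This measure has two atoms, so it is not freely infinitely divisible and \eqref{eqn_Kuznetsov} does not apply. From \eqref{def_g_mu} we get $g_\mu(z)=\alpha z/(z+\beta)$. This is the Laplace exponent of a compound Poisson process of rate $\alpha$ whose jumps are exponential with mean $1/\beta$. Formula \eqref{eqn_range} gives $\PP(\xi_\mu=0)=e^{-\alpha}$ and
$$
\PP(\xi_\mu\in\dd y)=e^{-\alpha(1-y)-\beta y}\sqrt{\frac{\alpha\beta}{y(1-y)}}\;I_1\Big(2\sqrt{\alpha\beta y(1-y)}\Big)\,\dd y,\qquad0<y<1,
$$
where $I_\nu$ is the modified Bessel function of the first kind.

If $\alpha=\beta=a$, then $\mu\boxplus\mu$ is the arcsine law on $[0,4a]$. The integrals of $e^{-x}$ against $\mu$ and $\mu\boxplus\mu$ are $e^{-a}\cosh a$ and $e^{-2a}I_0(2a)$. Theorem \ref{theorem_free}(ii) therefore yields
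$$
a^2\int_0^1\!\!\int_0^1(1-x-y)_+\frac{I_1\big(2a\sqrt{x(1-x)}\big)\,I_1\big(2a\sqrt{y(1-y)}\big)}{\sqrt{x(1-x)y(1-y)}}\,\dd x\,\dd y=I_0(2a)-2\cosh a+1.
$$
As a check, the Taylor series of both sides begin with $a^4/6+a^6/40$.

\subsection*{Example 3}

Theorem \ref{theorem_matrix}(i) fails for real symmetric matrices invariant under the orthogonal group. Let $A$ be twice the projection onto a uniform line in $\R^2$, and let $H=\diag(r,-r)$. With $\vartheta$ uniform on $[0,2\pi]$, we have as $r\to\infty$
$$
e^{-r}\,\E\Tr e^{H-A}=2e^{-r-1}\,\E\cosh\sqrt{r^2-2r\cos\vartheta+1}=a_0+\frac{a_1}r+O(r^{-2}),
$$
where $a_0=\E e^{-1-\cos\vartheta}$ and $a_1=\frac12\E[e^{-1-\cos\vartheta}\sin^2\vartheta]>0$. Now let $P$ be an orthogonally invariant random projection which has codimension $j$ with probability $c_j$. Then
$$
e^{-r}\,\E\Tr\big[Pe^{PHP}P\big]=e^{-r}\big(2c_0\cosh r+c_1I_0(r)\big)=c_0+\frac{c_1}{\sqrt{2\pi r}}+O(r^{-3/2}).
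$$
This expansion has no term of order $1/r$. So the two sides of \eqref{eqn_main} cannot agree for all $r$, even if $c_0$ and $c_1$ are allowed to be negative.

\end{document}
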